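\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref,cleveref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Effective Sample Size of Aggregated Kernel Tests\\ with Incomplete Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated kernel tests avoid data splitting by combining many kernels. Incomplete $U$-statistics make them cheaper by using only $L$ of the pairs formed from $N$ observations. We determine the worst-case price of these two choices, with no smoothness or boundedness assumption on the densities. Up to logarithms, the sample size is effectively reduced to $\Ne=\min\{N^{2/3},(NL)^{1/4}\}$. Given any two-sample or independence test which uses $\Ne/\mathrm{polylog}(N)$ observations, there are kernels, chosen without seeing the labels, whose aggregated wild bootstrap test detects every alternative that the given test detects, and exceeds its threshold by a constant relative margin. For the two-sample problem we prove a matching lower bound at every design size from linear to quadratic, for all such kernels, all weights and every fixed positive margin. It follows that the rule of replacing $N$ by $L/N$, known for Sobolev balls, extends to all classes of alternatives exactly up to $L\approx N^{5/3}$. Larger designs bring no further worst-case gain, and data splitting can need polynomially fewer observations than aggregation.
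\end{abstract}

\section{Introduction}

The power of a kernel test depends on its kernel. One can learn a kernel on part of the labelled data and test on the remainder. Alternatively, one can run tests for a whole collection of kernels on all the data and correct for multiplicity. \citet{schrab22} combine the second approach with incomplete $U$-statistics. With $N$ observations and a design of $L$ pairs, their tests attain over Sobolev balls the minimax rate for a sample of size $L/N$, up to an iterated logarithm. In their Appendix~E.4, they ask whether this trade-off is universally tight, and how far kernel selection without data splitting can be taken.

We study these questions across all classes of alternatives at once. Suppose that some test, of any form, solves a problem with $n$ observations. For which $N$ and $L$ must there be an aggregated incomplete kernel test which solves it too?

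\textbf{Related work: kernel selection.}
Aggregated kernel tests are adaptive over smoothness classes \citep{fromont13,albert22,schrab23,hagrass26}; see \citet{schrab25} for a survey. \citet{biggs23} show that the kernels may be learned from the pooled sample without affecting the level. We allow the same freedom, in the form suited to the wild bootstrap. Tests which split the data are studied by \citet{gretton12b}, \citet{kubler22} and \citet{gerber23}. \citet{jia25} seek a theory of testing for general classes, and obtain bounds for orthosymmetric convex sets in the Gaussian sequence model.

\textbf{Related work: efficient kernel tests.}
For a given kernel, \citet{domingo23} show that incomplete tests need a separation of order $L^{-1/4}$ in Maximum Mean Discrepancy (MMD). They reach the optimal separation in sub-quadratic time by other means, as do \citet{choi24}, \citet{chatalic25} and \citet{choi26}, under various conditions. These works concern separation in the MMD or over smoothness classes. Here the class is arbitrary and the kernels are chosen to suit it.

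\textbf{Contributions and outline.}
\Cref{sec:background,sec:tests} define the problems and the tests. \Cref{sec:gauss} contains our main tool, a Gaussian approximation for random signs whose pairwise correlations stay small under conditioning. \Cref{sec:upper} gives the universal power guarantee, and \Cref{sec:lower} proves that it is optimal. We discuss the scope of the results in \Cref{sec:discussion}. All proofs are in the appendix.

\section{Background}
\label{sec:background}

All distributions have Lebesgue densities, on which we assume nothing. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean, Frobenius, operator and $L^u$ norms are $|\cdot|$, $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_u$. Mutual information is $I(\cdot\,;\cdot)$. The variance of a vector or matrix is the sum of the variances of its entries. Throughout, $N\ge3$ and $\ell\coloneqq\ln N$.

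\textbf{Two-sample testing.}
We observe $N$ i.i.d.\ units $(X_i,Y_i)\sim p\otimes q$ and test $p=q$. Let $\mu_i\coloneqq\delta_{X_i}-\delta_{Y_i}$. To \emph{swap} unit $i$ is to exchange $X_i$ and $Y_i$.

\textbf{Independence testing.}
A unit consists of two independent draws $(X_i,Y_i)$, $(X_i',Y_i')$ from $p_{xy}$, and we test $p_{xy}=p_x\otimes p_y$. Let
$\mu_i\coloneqq\frac12(\delta_{(X_i,Y_i)}+\delta_{(X_i',Y_i')}-\delta_{(X_i,Y_i')}-\delta_{(X_i',Y_i)})$.
To swap unit $i$ is to exchange $Y_i$ and $Y_i'$.

\textbf{Incomplete $U$-statistics.}
A \emph{design} $\D$ is a set of unordered pairs of distinct indices, chosen independently of the data. For a positive semidefinite kernel $k$, let
\[
\overline U_k\coloneqq\frac1{|\D|}\sum_{\{i,j\}\in\D}\iint k\,\mathrm d\mu_i\,\mathrm d\mu_j,
\]
with $\overline U_k\coloneqq0$ if $\D$ is empty. For two samples this is the incomplete estimator of the squared MMD of \citet{gretton12a}. For independence, $k$ is a kernel on the product space, and product kernels give the incomplete HSIC estimator of \citet{schrab22}. We consider $N\le L\le\binom N2$. The \emph{random design of size $L$} contains each pair independently with probability $\rho\coloneqq L/\binom N2$.

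\textbf{Labels and the wild bootstrap.}
Let $W$ denote the data up to swaps. Let $\eps_i=1$ if the two exchangeable points of unit $i$ are in increasing lexicographic order, and $\eps_i=-1$ otherwise. The data are equivalent to $(W,\eps)$, and we call $\eps$ the \emph{labels}. A swap negates $\mu_i$, so
\begin{equation}\label{eq:form}
\overline U_k=\overline U_k(\eps)=\frac1{|\D|}\sum_{\{i,j\}\in\D}B_{ij}\,\eps_i\eps_j
\end{equation}
for a symmetric matrix $B$ with zero diagonal, determined by $k$ and $W$. The wild bootstrap replaces $\eps$ by a uniform vector $\eps'\in\{-1,1\}^N$. Under the null, $\eps$ itself is uniform given $W$.

\section{Aggregated tests with label-blind kernels}
\label{sec:tests}

An \emph{aggregated test} consists of finitely many kernels $k_\lambda$, positive weights with $\sum_\lambda w_\lambda\le1$, and thresholds $t_\lambda$. All of these are \emph{label-blind}: they may depend on $W$, on $\D$ and on independent randomness, but not on $\eps$. Write $\overline U_\lambda$ for $\overline U_{k_\lambda}$. The test rejects if $\overline U_\lambda(\eps)>t_\lambda$ for some $\lambda$. For $\alpha\in(0,e^{-2})$, we require that
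\begin{equation}\label{eq:level}
\PP_{\eps'}\big(\overline U_\lambda(\eps')>t_\lambda\text{ for some }\lambda\big)\le\alpha,
\end{equation}
and that $t_\lambda$ be at most the $(1-\alpha w_\lambda)$-quantile of $\overline U_\lambda(\eps')$. This covers the Bonferroni correction and the sharper correction of \citet{schrab22}, with exact bootstrap probabilities. By \eqref{eq:level}, the test has non-asymptotic level $\alpha$.

Every symmetric matrix $B=B(W)$ with zero diagonal arises in \eqref{eq:form} from a label-blind kernel. Indeed, the $\mu_i$ almost surely have disjoint supports, so there are continuous functions $f_i$, depending only on $W$, with $\int f_i\,\mathrm d\mu_j=\eps_j\mathbf 1(i=j)$. Take $k\coloneqq\sum_{i,j}(B+\|B\|_\op I)_{ij}f_i\otimes f_j$.

\textbf{Margins.}
The scale of the threshold of kernel $\lambda$ is
\[
\sigma_\lambda\coloneqq\big\|\overline U_\lambda(\eps')\big\|_{u_\lambda},\qquad u_\lambda\coloneqq\ln\frac1{\alpha w_\lambda},
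\]
where the norm is over $\eps'$. Markov's inequality gives $t_\lambda\le e\sigma_\lambda$. We say that the test \emph{rejects with margin $\gamma$} if
\[
\overline U_\lambda(\eps)>t_\lambda+\gamma\sigma_\lambda\quad\text{for some }\lambda .
\]
The usual power guarantees provide a constant margin, because they compare the statistic with a large multiple of an upper bound on $\sigma_\lambda$.

Without a margin our question would be degenerate. On a connected design, the statistic with $B_{ij}=x_ix_j$ is maximal only at $\eps=\pm x$. Using one such kernel per sign vector, with thresholds just below these maxima, turns the test into a look-up table for an arbitrary symmetric rejection region. A positive margin, however small, rules this out for large $N$.

\section{Gaussian approximation for weakly correlated signs}
\label{sec:gauss}

We first show that, after conditioning on a limited amount of information, every quantity which can be estimated accurately is nearly constant.

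\begin{lemma}\label{lem:dec}
Let $S$ take finitely many values and let $Y$ be an observation of $S$ through any channel. There is a finitely valued variable $\omega$, independent of $Y$ given $S$, with $I(S;\omega)\le2I(S;Y)$ and
\[
\var\big(G(S)\,\big|\,\omega\big)\le2\,\E\big[|G(S)-\widehat G(Y)|^2\,\big|\,\omega\big]
\]
for all vector-valued functions $G$ and $\widehat G$.
\end{lemma}

\Cref{lem:dec} is proved in \Cref{pf:dec}. The argument uses the link between convex envelopes and strong data processing inequalities \citep{anantharam13}. Related low-entropy decompositions are due to \citet{eldan20}.

For $\rho\in(0,1]$, let $\psi(x)\coloneqq\rho x^2$ if $x\le1/\rho$, and $\psi(x)\coloneqq2x-1/\rho$ otherwise. For a symmetric matrix $\Delta$, let $\Psi(\Delta)\coloneqq\tr\psi(\Delta)$. This functional measures the evidence which a design of density $\rho$ can extract from pairwise correlations $\Delta$.

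\begin{lemma}\label{lem:gauss}
There is an absolute constant $c>0$ with the following property. Let $\rho\in[1/N,1]$ and $A\ge1$. Let $X\in\{-1,1\}^N$ be a random vector such that, for every finitely valued $\omega$ jointly distributed with $X$,
\begin{equation}\label{eq:hyp}
\E\,\Psi\big(\E[XX^\top\mid\omega]-I\big)\le A\,\big(I(X;\omega)+1\big).
\end{equation}
Let $X'$ be uniform on $\{-1,1\}^N$ and let $Z\sim\mathcal N(0,I)$ be independent of both. If $r>0$ satisfies
\begin{equation}\label{eq:small}
\max\big\{r^3\sqrt N,\ r^4\sqrt{N/\rho}\big\}\le c\,(A\ell)^{-3},
\end{equation}
then the total variation distance between $rX+Z$ and $rX'+Z$ is at most $1/1000$.
\end{lemma}

The proof, in \Cref{pf:gauss}, repeatedly merges the components of a Gaussian mixture while preserving their first two moments. \Cref{lem:dec} makes each merge hard to detect, and \eqref{eq:hyp} makes it halve the remaining structure. The halving is in the spirit of the proofs of the expectation threshold conjectures \citep{frankston21,park24}. The two terms in \eqref{eq:small} are errors of third and fourth order, and they produce the two terms in $\Ne$.

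\section{Universal power guarantee for aggregated incomplete tests}
\label{sec:upper}

Define the effective sample size
\[
\Ne\coloneqq\min\big\{N^{2/3},\,(NL)^{1/4}\big\}.
\]
A \emph{competitor of size $n$} is any possibly randomised test of level $1/4$ which uses $n$ observations from each sample, or $n$ draws from $p_{xy}$. It \emph{detects} an alternative if its power there is at least $3/4$.

\begin{theorem}\label{thm:upper}
For $\alpha\in(0,e^{-2})$ and $\beta\in(0,1)$ there is a constant $C_{\alpha,\beta}$ such that the following holds, in both the two-sample and the independence problem. Let $N\le L\le\binom N2$, and consider any competitor of size
\[
n\le\frac{\Ne}{C_{\alpha,\beta}\,(\ln N)^6}.
\]
There are label-blind kernels $k_1,k_2,\dots$, finite in number, such that the aggregated test of level $\alpha$ with weights $w_\lambda=6/(\pi^2\lambda^2)$ and the random design of size $L$ rejects with margin $1$, with probability at least $1-\beta$, under every alternative detected by the competitor.
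\end{theorem}

The proof is in \Cref{pf:upper}. It applies \Cref{lem:gauss} to the label vectors on which the competitor succeeds, and then extracts the kernels by a minimax argument. Taking a minimax test as the competitor shows that, over any class and in any metric, aggregation attains the minimax separation for sample size $\Ne/\mathrm{polylog}(N)$.

\section{Optimality of the trade-off}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $N\le L\le\binom N2$ and $\gamma\in(0,1]$. There is a two-sample competitor of size
\[
n\lesssim\gamma^{-8}(\ln N)^{17}\,\Ne
\]
with the following properties.

(i) For every aggregated test of level $\alpha$ on $N$ units, with any design satisfying $\E|\D|\le L$, there are densities $p,q$ on $[0,1]$ which the competitor detects, but under which the test rejects with margin $\gamma$ with probability at most $3\alpha+1/20$.

(ii) If $L\ge N^{5/3}$, the competitor learns a witness function on half of the data and computes a linear statistic on the other half.
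\end{theorem}

The proof is in \Cref{pf:lower}. The alternatives plant noisy parity constraints among the labels. Additive secret sharing makes a constraint readable only when all its points are in the sample. Constraints on triples give the exponent $2/3$. Constraints on pairs, each masked by one of many unknown signs, give $(NL)^{1/4}$.

\begin{tcolorbox}[colframe=black!25,colback=black!4]
Up to logarithms, in the worst case over two-sample problems and for any fixed margin:

$\bullet$ For $L\asymp N$, the effective sample size is $\sqrt N$.

$\bullet$ For $N\le L\le N^{5/3}$, it is $(NL)^{1/4}$, which is at least $L/N$.

$\bullet$ For $L\ge N^{5/3}$, it stays at $N^{2/3}$, even with the complete design.
\end{tcolorbox}

Equivalently, matching every test of size $n$ requires $N\gtrsim n^{3/2}$ and $NL\gtrsim n^4$, and these conditions suffice, again up to logarithms. By \Cref{thm:lower}(ii), there are problems which a split test solves with $n$ observations while aggregation with a margin needs about $n^{3/2}$.

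\section{Discussion}
\label{sec:discussion}

\textbf{Scope of the guarantee.}
\Cref{thm:upper} is an existence result. The collection depends on the competitor and may be exponentially large. The budget $L$ counts pairs per kernel, and excludes the cost of building the kernels and of computing exact quantiles. For independence, the kernels are generally not products.

\textbf{Scope of the lower bound.}
\Cref{thm:lower} concerns the worst case, and its densities are very irregular. It is therefore consistent with the better Sobolev guarantee of \citet{schrab22} for $L>N^{5/3}$. We have not optimised the logarithmic factors.

\appendix

\section{Standard results}

Let $B$ be symmetric with zero diagonal, let $\eps',\eps''$ be independent uniform sign vectors, and let $u\ge2$. Write $\|B\|_{(u)}\coloneqq\|\eps'^\top B\eps'\|_u$.
\begin{itemize}
\item[(F1)] $\|B\|_{(u)}\lesssim\sqrt u\,\|B\|_F+u\|B\|_\op$ \citep{rudelson13}.
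\item[(F2)] $\|B\|_{(u)}\asymp\|\eps'^\top B\eps''\|_u$ \citep[Theorem 3.1.1]{pena99}. By convexity, the right-hand side does not increase when $B$ is multiplied on either side by a diagonal matrix with entries in $[-1,1]$.
\item[(F3)] Suppose that a symmetric $N\times N$ matrix has zero diagonal, independent centred entries in $[-1,1]$ above the diagonal, and variances summing to at most $2$ in each row. Then its expected operator norm is $\lesssim\ell$ \citep[matrix Bernstein inequality;][]{tropp15}.
\item[(F4)] A complete $U$-statistic of order $k$ on $N$ observations, with kernel bounded by $1$, has variance at most $k/N$ \citep{hoeffding48}.
\item[(F5)] For a standard Gaussian vector $Z$, we have $\var G(Z)\le\E\|\nabla G(Z)\|_F^2$.
\end{itemize}

\section{Proofs}

\subsection{Proof of \Cref{lem:dec}}
\label{pf:dec}

For a law $\nu$ of $S$, let $I_\nu$ be the mutual information between $S$ and $Y$, and let $H(\nu)$ be the entropy. Choosing $\omega$ amounts to writing the law of $S$ as a finite mixture of laws $\nu_\omega$. Choose the mixture which minimises
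\[
I(S;Y\mid\omega)+\tfrac12I(S;\omega)=\E\big[I_{\nu_\omega}-\tfrac12H(\nu_\omega)\big]+\tfrac12H(S).
\]
The minimum is attained, by continuity on the simplex and Carath\'eodory's theorem. Comparing with a constant $\omega$ gives $I(S;\omega)\le2I(S;Y)$.

Fix a component $\nu$ and a scalar function $G$ with $\E_\nu G=0$. For small $t$, split $\nu$ equally into $(1+tG)\nu$ and $(1-tG)\nu$, and let $\varsigma$ be the chosen sign. The objective changes by the weight of $\nu$ times
\[
-I(\varsigma;Y)+\tfrac12I(\varsigma;S)=\tfrac{t^2}2\big(-\var_\nu\E_\nu[G\mid Y]+\tfrac12\var_\nu G\big)+O(t^4).
\]
This is nonnegative, so $\var_\nu\E_\nu[G\mid Y]\le\frac12\var_\nu G$. Hence $\var_\nu G\le2\,\E_\nu\var_\nu(G\mid Y)\le2\,\E_\nu(G-\widehat G(Y))^2$. Summing over coordinates concludes the proof.

\subsection{Proof of \Cref{lem:gauss}}
\label{pf:gauss}

Let $a\coloneqq r^3\sqrt N$ and $b\coloneqq r^4\sqrt{N/\rho}$. Since $\rho N\ge1$, we have $r^4/\rho\le b$.

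Fix a measurable $f\colon\R^N\to[0,1]$ and let $g(y)\coloneqq\E f(y+Z/\sqrt2)$. The derivatives of $g$ are rescaled Hermite coefficients of a bounded function. By Bessel's inequality, $\|\nabla^jg(y)\|_F\lesssim1$ for all $y$ and $j\le3$.

A \emph{state} is a pair $S=(m,\Sigma)$ with $m\in\R^N$ and $\Sigma\succeq0$. Let
\[
F(m,\Sigma)\coloneqq\E\,g\big(rm+(r^2\Sigma+I/2)^{1/2}Z\big),\qquad\Delta(S)\coloneqq\Sigma+mm^\top-I .
\]
Then $\E F(X,0)=\E f(rX+Z)$ and $F(0,I)=\E f(\sqrt{1+r^2}\,Z)$.

We construct a sequence of finitely valued random states, starting from $(X,0)$. Each comes with a number $H\ge1$ such that
\begin{equation}\label{eq:inv}
\Delta(S)=\E[XX^\top\mid S]-I,\qquad\E\,\Psi(\Delta(S))\le H .
\end{equation}
Initially $H=3N$. Each step halves $H$, and we stop when $H<4A$, so there are $O(\ell)$ steps. We will check that each step adds $O(A/\sqrt\rho)$ to the largest value of $\|\Sigma\|_\op$, and $O(\sqrt{AN})$ to $(\E\|\Sigma\|_F^2)^{1/2}$. Thus, throughout,
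\begin{equation}\label{eq:sig}
\|\Sigma\|_\op\lesssim A\ell/\sqrt\rho,\qquad\E\|\Sigma\|_F^2\lesssim A\ell^2N .
\end{equation}

\textbf{Size of a state.}
Let $R\coloneqq H+\sqrt{H/\rho}$. We claim that
\begin{equation}\label{eq:size}
\E|m|^2\le2R,\qquad\E\|\Sigma-I\|_F^2\le C_1A\ell H/\rho
\end{equation}
for an absolute constant $C_1$. The first bound follows from $|m|^2\le1+\lambda_{\max}(\Delta)$, the inequality $x\le\psi(x)+\sqrt{\psi(x)/\rho}$, and Jensen's inequality.

For the second, note that $\Sigma-I=\Delta-mm^\top\succeq-I$. With eigenvalues in decreasing order, interlacing gives $\lambda_{i+1}(\Delta)\le\lambda_i(\Sigma-I)\le\lambda_i(\Delta)$. For $x\le0$ we have $x^2=\psi(x)/\rho$. For $x,y\ge0$ we have $\min(x,y)^2\le\max(1/\rho,y)\,\psi(x)$. Hence
\[
\|\Sigma-I\|_F^2\le1+\max(1/\rho,\|\Sigma\|_\op)\,\Psi(\Delta),
\]
and \eqref{eq:inv} and \eqref{eq:sig} give the claim.

\textbf{One step.}
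Set
\[
\frac1\tau\coloneqq\frac{16AR}H=16A\Big(1+\frac1{\sqrt{\rho H}}\Big),\qquad M\coloneqq\Big\lfloor\frac{\rho}{128\,C_1A^2\ell r^4}\Big\rfloor .
\]
For $c$ small enough, \eqref{eq:small} and $r^4/\rho\le b$ give $M\ge1$ and $r^2\le r^2/\tau\le1/4$. Observe $S$ through the conditionally independent variables
\[
Y_0\sim\mathcal N(m,I/\tau),\qquad Y_1,\dots,Y_M\sim\mathcal N(0,r^2\Sigma+I/4).
\]
The mutual information is at most the expected Kullback--Leibler divergence to the law of these variables at the state $(0,I)$. Using $x-\ln(1+x)\le x^2$ for $x\ge-1/2$, and then \eqref{eq:size},
\[
I(S;Y_0,\dots,Y_M)\le\tfrac\tau2\E|m|^2+8Mr^4\,\E\|\Sigma-I\|_F^2\le\frac H{8A}.
\]
Take $\omega$ from \Cref{lem:dec}, independent of $X$ given $S$. Let $\bar m$ and $\bar\Sigma$ be the means of $m$ and $\Sigma$ given $\omega$, and let $V$ be the covariance of $m$ given $\omega$. The next state is
\[
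S^+\coloneqq(\bar m,\bar\Sigma+V).
\]
We have $\Delta(S^+)=\E[\Delta(S)\mid\omega]=\E[XX^\top\mid\omega]-I$ and $I(X;\omega)\le I(S;\omega)\le H/(4A)$. So \eqref{eq:hyp} gives $\E\Psi(\Delta(S^+))\le H/4+A\le H/2$, and \eqref{eq:inv} is preserved.

Apply \Cref{lem:dec} to linear functions of $m$, estimated from $Y_0$. This gives $\|V\|_\op\le2/\tau\lesssim A/\sqrt\rho$. It follows that $\E\|V\|_F^2\le(2/\tau)\E|m|^2\lesssim A(H+1/\rho)\lesssim AN$. These are the increments claimed before \eqref{eq:sig}.

We now bound $|\E F(S)-\E F(S^+)|$. The next two computations are conditional on $\omega$.

\textbf{Replacing $\Sigma$ by $\bar\Sigma$.}
Let $\Sigma_t\coloneqq\bar\Sigma+t(\Sigma-\bar\Sigma)$ and $G_t(S)\coloneqq\E_Z\nabla^2g(rm+(r^2\Sigma_t+I/2)^{1/2}Z)$. Then
\[
\frac{\mathrm d}{\mathrm dt}\E F(m,\Sigma_t)=\frac{r^2}2\,\E\langle G_t(S),\Sigma-\bar\Sigma\rangle .
\]
An unbiased estimator of $G_t(S)$ is
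\[
\frac1M\sum_{j=1}^M\E_\zeta\nabla^2g\big(rY_0+\sqrt t\,Y_j+\zeta\big),\qquad\zeta\sim\mathcal N\Big(0,\,(1-t)r^2\bar\Sigma+\big(\tfrac12-\tfrac t4-\tfrac{r^2}\tau\big)I\Big).
\]
Given $(S,Y_0)$, it is an average of i.i.d.\ bounded matrices, so its variance is $O(1/M)$. Given $S$, the variance of its conditional mean is $O(r^2/\tau)$ by (F5). \Cref{lem:dec} yields $\var G_t(S)\lesssim r^2/\tau+1/M$. Since $\Sigma-\bar\Sigma$ is centred, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:e1}
|\E F(m,\Sigma)-\E F(m,\bar\Sigma)|\lesssim\big(r^3\tau^{-1/2}+r^2M^{-1/2}\big)\big(\E\|\Sigma-\bar\Sigma\|_F^2\big)^{1/2}.
\end{equation}

\textbf{Replacing $m$ by a Gaussian.}
For a smooth function $w$, apply \Cref{lem:dec} to $\E[w(Y_0)\mid S]$ with the estimator $w(Y_0)$. With (F5), this gives the Poincar\'e inequality
\begin{equation}\label{eq:poinc}
\var w(Y_0)\le3\,\E\var(w(Y_0)\mid S)\le\frac3\tau\,\E\|\nabla w(Y_0)\|_F^2 .
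\end{equation}
We will use it twice, in the manner of second-order Poincar\'e inequalities \citep{chatterjee09}. For $t\in(0,1)$, let
\begin{align*}
\Phi(t)&\coloneqq\E F\big(\bar m+\sqrt t(m-\bar m),\,\bar\Sigma+(1-t)V\big),\\
v(y)&\coloneqq\E_\zeta\nabla g\big(r\bar m+r\sqrt t(y-\bar m)+\zeta\big),
\end{align*}
where now $\zeta$ is a centred Gaussian with covariance $r^2(\bar\Sigma+(1-t)V)+(\frac12-\frac{tr^2}\tau)I$. Let $J\coloneqq\E\nabla v(Y_0)$ and $w(y)\coloneqq v(y)-Jy$. Differentiating,
\[
\Phi'(t)=\frac r{2\sqrt t}\big(\E\langle v(Y_0),m-\bar m\rangle-\langle J,V\rangle\big)=\frac r{2\sqrt t}\,\E\langle w(Y_0),m-\bar m\rangle .
\]
We have $\E\nabla w(Y_0)=0$ and $\|\nabla^2w\|_F\lesssim r^2t$. Applying \eqref{eq:poinc} to $w$ and then to $\nabla w$ gives $\var w(Y_0)\lesssim r^4t^2/\tau^2$. Therefore
\begin{equation}\label{eq:e2}
|\E F(m,\bar\Sigma)-F(S^+)|=|\Phi(1)-\Phi(0)|\lesssim r^3\tau^{-1}\sqrt{\tr V}.
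\end{equation}

\textbf{Summing the errors.}
Average \eqref{eq:e1} and \eqref{eq:e2} over $\omega$. By \eqref{eq:sig} and \eqref{eq:size},
\[
|\E F(S)-\E F(S^+)|\lesssim r^2M^{-1/2}D+r^3\tau^{-1/2}D+r^3\tau^{-1}\sqrt R,\qquad D\coloneqq\ell\sqrt{A\min(N,H/\rho)} .
\]
The first term is $O((A\ell)^{3/2}b)$. For the other two we distinguish two cases.
\begin{itemize}
\item If $\rho H\ge1$, then $1/\tau\lesssim A$ and $R\lesssim N$. Both terms are $O(A\ell a)$.
\item If $\rho H<1$, then $1/\tau\lesssim A/\sqrt{\rho H}$ and $R\lesssim\sqrt{H/\rho}$, while $D\le\ell\sqrt A\,(NH/\rho)^{1/4}$. The terms are $O(A\ell r^3N^{1/4}\rho^{-1/2})$ and $O(Ar^3\rho^{-3/4})$. Since $\rho N\ge1$, both are $O(A\ell b^{3/4})$.
\end{itemize}
Over $O(\ell)$ steps, the total is $O\big(A^{3/2}\ell^{5/2}b+A\ell^2(a+b^{3/4})\big)=O(c^{3/4})$. The last state has $H<4A$, so by \eqref{eq:size},
\[
|\E F(S)-F(0,I)|\lesssim r\,\E|m|+r^2\,\E\|\Sigma-I\|_F\lesssim\sqrt A\,b^{1/4}+A\sqrt{\ell b}\lesssim c^{1/4}.
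\]
Thus $rX+Z$ is within $O(c^{1/4})$ of $\mathcal N(0,(1+r^2)I)$ in total variation.

Finally, consider $rX'+Z$. Each coordinate has $\chi^2$-divergence
\[
\sum_{j\ge1}\Big(\frac{r^2}{1+r^2}\Big)^j\frac{(\E\,\mathrm{He}_j(X'_1))^2}{j!}\lesssim r^8
\]
from $\mathcal N(0,1+r^2)$. Here the first three terms vanish, and the Hermite polynomials satisfy $\mathrm{He}_j(\pm1)^2\lesssim j!$ by Cram\'er's bound. So $rX'+Z$ is within $O(r^4\sqrt N)=O(c)$ of the same Gaussian. Taking $c$ small concludes the proof.

\subsection{Proof of \Cref{thm:upper}}
\label{pf:upper}

For a large absolute constant $C_2$, let
\[
A_0\coloneqq C_2\,\ell\ln(1/\alpha)/\beta,\qquad A\coloneqq A_0\ln(25N^2),\qquad\eta\coloneqq4n/N,\qquad r^2\coloneqq12\eta .
\]
Then $r^3\sqrt N\asymp n^{3/2}/N$ and $r^4\sqrt{N/\rho}\asymp n^2/\sqrt{NL}$. For $C_{\alpha,\beta}$ large enough, the assumption on $n$ gives \eqref{eq:small}, as well as $r\le1$ and $32n/N\le\beta/2$.

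\textbf{The labels on which the competitor succeeds.}
Let $\varphi\in[0,1]$ be the rejection function of the competitor. Define a function $\chi$ of $2n$ units by
\[
\chi\coloneqq\varphi(X_1,\dots,X_n;Y_{n+1},\dots,Y_{2n})-\varphi(X_1,\dots,X_n;X_{n+1},\dots,X_{2n})
\]
in the two-sample problem, and by $\chi\coloneqq\varphi((X_i,Y_i)_{i\le n})-\varphi((X_i,Y_i')_{i\le n})$ in the independence problem. Swapping a fixed set of units negates $\chi$. So, for every $W$, it has mean zero under uniform labels. Under a detected alternative, $\E\chi\ge1/2$.

Let $\bar\chi(W,\eps)$ be the average of $\chi$ over all ordered choices of $2n$ distinct units, and let
\[
\mathcal A\coloneqq\big\{x\in\{-1,1\}^N:\bar\chi(W,x)\ge1/4\big\}.
\]
By (F4) and Chebyshev's inequality, $\PP(\eps\notin\mathcal A)\le32n/N\le\beta/2$ under every detected alternative. Now fix $W$ with $\mathcal A\neq\emptyset$; otherwise we use the zero kernel. The matrices chosen below depend only on the finite set $\mathcal A$, so they are measurable and label-blind.

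\textbf{Every law on $\mathcal A$ violates \eqref{eq:hyp}.}
Let $X$ have any law $\pi$ on $\mathcal A$. Reveal each coordinate independently with probability $\eta$. With probability at least $1/2$, at least $2n$ coordinates are revealed. In that case evaluate $\chi$ on $2n$ of them chosen at random, and otherwise return $0$. This statistic lies in $[-1,1]$. It has mean at least $1/8$ under $\pi$, and mean $0$ under uniform labels. The two laws of the observation are therefore at total variation distance at least $1/16$.

We transfer this to the observation $rX+Z$. Suppose that each coordinate passes through one of the two channels. The likelihood ratio of $\pi$ against uniform labels is
\[
\mathcal L=\sum_x\pi(x)\prod_i(1+x_is_i),
\]
where $s_i\in[-1,1]$ is the posterior mean of a fair sign given the $i$th output. Under uniform labels the $s_i$ are independent and centred. For the first channel, $\E s_i^2=\eta$. For the Gaussian channel, comparison with the best linear estimator gives $\E s_i^2\ge r^2/(1+r^2)\ge6\eta$.

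As a function of $s_i$, we have $\mathcal L=\mathcal L_0(1+\theta s_i)$ with $\mathcal L_0\ge0$ and $|\theta|\le1$. Moreover,
\[
1+\tfrac y2-\tfrac{y^2}2\le\sqrt{1+y}\le1+\tfrac y2-\tfrac{y^2}{12}\qquad\text{for }|y|\le1 .
\]
So moving one coordinate to the Gaussian channel does not increase the affinity $\E\sqrt{\mathcal L}$, computed under uniform labels. Move all coordinates, and use $1-\mathrm{TV}\le\E\sqrt{\mathcal L}\le\sqrt{1-\mathrm{TV}^2}$. The distance between $rX+Z$ and $rX'+Z$ is then at least $1/512$.

By \Cref{lem:gauss}, \eqref{eq:hyp} fails for some $\omega$. Hence one of the conditional laws $\nu$ of $X$ given $\omega$ satisfies
\begin{equation}\label{eq:viol}
\Psi(\Gamma-I)>A\big(\KL(\nu\,\|\,\pi)+1\big),\qquad\Gamma\coloneqq\E_\nu XX^\top .
\end{equation}

\textbf{Choosing the kernels.}
Let $\mathcal B$ be the compact set of symmetric matrices with zero diagonal such that
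\[
\|B\|_\op\le2,\qquad\max_{i,j}|B_{ij}|\le\rho,\qquad\max_i\sum_jB_{ij}^2\le2\rho .
\]
For $B\in\mathcal B$, let $Q_B(x)\coloneqq2x^\top Bx-\|B\|_F^2/\rho$, which is at most $4N$.

Let $\Gamma'$ be $\rho\Gamma$ with its eigenvalues truncated at $1+\rho$, and let $B$ be its off-diagonal part. Then $B\in\mathcal B$, because $0\preceq\Gamma'\preceq2I$ and $\Gamma'_{ii}\le\rho$. Since $\Gamma-I$ has zero diagonal,
\[
\E_\nu Q_B(X)\ge2\langle\Gamma'-\rho I,\Gamma-I\rangle-\|\Gamma'-\rho I\|_F^2/\rho=\Psi(\Gamma-I).
\]
The Gibbs inequality and \eqref{eq:viol} now give
\[
\ln\E_\pi e^{Q_B(X)/A_0}\ge\E_\nu Q_B(X)/A_0-\KL(\nu\,\|\,\pi)\ge\ln(25N^2).
\]
As $\pi$ was arbitrary, the minimax theorem provides a random $B\in\mathcal B$ with $\E e^{Q_B(x)/A_0}\ge25N^2$ for every $x\in\mathcal A$.

For each $x\in\mathcal A$, there is then an integer $j\in[1,4N]$ with $\PP(Q_B(x)\ge jA_0)\ge2Ne^{-j}$. Otherwise the expectation would be at most $e+8eN^2<25N^2$. Draw $\lfloor e^{4N}\rfloor$ independent copies $B_1,B_2,\dots$ of $B$. The probability that none of the first $\lfloor e^j\rfloor$ has $Q_{B_\lambda}(x)\ge jA_0$ is at most $e^{-N}$. Since $|\mathcal A|\le2^N$, there is a realisation such that
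\begin{equation}\label{eq:cover}
\text{for every }x\in\mathcal A\text{ there is }\lambda\text{ with }\quad Q_{B_\lambda}(x)\ge A_0\max(1,\ln\lambda).
\end{equation}
Let $k_\lambda$ be the label-blind kernel with matrix $B_\lambda$ from \Cref{sec:tests}.

\textbf{Power.}
Fix data with $\eps\in\mathcal A$, and take $\lambda$ from \eqref{eq:cover} with $x=\eps$. Write $B=B_\lambda$ and $T\coloneqq\eps^\top B\eps$. Then
\[
\|B\|_F^2/\rho\le2T,\qquad A_0\le2T,\qquad u_\lambda\lesssim\frac{T\ln(1/\alpha)}{A_0}=\frac{\beta T}{C_2\ell}.
\]
Let $\widetilde B_{ij}\coloneqq B_{ij}\mathbf 1(\{i,j\}\in\D)/\rho$. Up to a common positive factor, $\overline U_\lambda(\eps)$ is $\eps^\top\widetilde B\eps$ and $\sigma_\lambda$ is $\|\widetilde B\|_{(u_\lambda)}$.

Over the random design, $\eps^\top\widetilde B\eps$ has mean $T$ and variance at most $4T$. Also $\E\|\widetilde B\|_F^2\le2T$, and $\E\|\widetilde B\|_\op\lesssim\ell$ by (F3) applied to $\widetilde B-B$. By the Chebyshev and Markov inequalities, with probability at least $1-\beta/2$,
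\[
\eps^\top\widetilde B\eps\ge T/2,\qquad\|\widetilde B\|_F^2\lesssim T/\beta,\qquad\|\widetilde B\|_\op\lesssim\ell/\beta .
\]
On this event, (F1) gives $\|\widetilde B\|_{(u_\lambda)}\lesssim T/\sqrt{C_2}$. For $C_2$ large enough, $\overline U_\lambda(\eps)>(e+1)\sigma_\lambda\ge t_\lambda+\sigma_\lambda$, which concludes the proof.

\subsection{Proof of \Cref{thm:lower}}
\label{pf:lower}

Let $k\coloneqq3$ if $L\ge N^{5/3}$, and $k\coloneqq2$ otherwise. Choose, in this order, a small constant $c_0$, a large constant $C_3$ and a small constant $c_1$. Set
\[
\kappa\coloneqq\lceil C_3\ell\rceil,\qquad\delta\coloneqq c_1\gamma^2/\kappa^4,\qquad K\coloneqq\lceil\kappa^2L/(c_0N)\rceil .
\]

\textbf{A prior on alternatives.}
Take a finite population of even size, to be chosen very large. Give its individuals uniformly random signs $\theta_v$, half of them positive. Draw independent fair signs $\xi_1,\dots,\xi_K$ if $k=2$, and set them all to $1$ if $k=3$.

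Each $k$-subset $e$ of the population is independently a \emph{check} with probability $c_0/N^{k-1}$. Each check has an independent uniform \emph{key} $a_e\in\{1,\dots,K\}$ and an independent sign $z_e$ of mean $\delta$. Its message is $(a_e,b_e)$, where
\[
b_e\coloneqq z_e\,\xi_{a_e}\prod_{v\in e}\theta_v .
\]
The other $k$-subsets have a blank message. Encode messages in $\mathbb Z/(2K+1)\mathbb Z$. Split each message into $k$ uniformly random shares which sum to it, and give one share to each member of the subset. Any $k-1$ shares are uniform and independent of the message.

The \emph{descriptor} of an individual consists of its index and all its shares. Identify the possible descriptors with disjoint subintervals of $[0,1]$ of equal length, ordered first by index. Let $p$ be uniform on the intervals of the individuals with $\theta_v=1$, and let $q$ be uniform on those of the others.

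By enlarging the population, we can make it arbitrarily unlikely that a sample contains an individual twice. We condition on this not happening. A sample then reveals the messages of the $k$-subsets which it contains. Everything else in its points is independent noise.

\textbf{The competitor.}
Draw fair signs $s_1,\dots,s_n$. Let $V_i\coloneqq X_i$ if $s_i=1$, and $V_i\coloneqq Y_i$ otherwise. Under any null, $s$ is independent of $V$. Under the prior, $s_i$ is the sign $\theta$ of $V_i$. The competitor forms $J$ scores in $\{-1,1\}$ and rejects if their sum exceeds $2\sqrt J$. In both cases below, the scores are independent fair signs under the null, given $J$. So the level is at most $1/4$.

\emph{Case $k=3$.} Train on the indices up to $n/2$. For a point $v$, find the first training pair $i,j$ such that $e=\{v,V_i,V_j\}$ decodes to a check, and set $g(v)\coloneqq b_es_is_j$. If there is no such pair, set $g(v)\coloneqq0$. The scores are the nonzero values of $s_ig(V_i)$ for $i>n/2$. Under the prior they are distinct variables $z_e$, and $J$ is binomial with mean $\gtrsim\min(n,n^3/N^2)$. By Chebyshev's inequality, the average power is at least $0.99$ for some $n\lesssim\delta^{-2}N^{2/3}$. This test has the form stated in (ii).

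\emph{Case $k=2$.} Divide the indices into $C\delta^{-4}$ groups of size $CN^{1/2}K^{1/4}$, for a large constant $C$. In each group, take the first pair of checks $e,e'$, one within each half of the group, which have the same key. If it exists, its score is $b_eb_{e'}\prod_{i\in e\cup e'}s_i$. Under the prior this equals $z_ez_{e'}$, which has mean $\delta^2$.

With probability at least $0.9$, both halves of a group contain at least $2\sqrt K$ checks. The key coincidences between the halves are pairwise independent, so one of them then occurs with probability at least $3/4$. The groups are independent. Hence the average power is at least $0.99$, with $n\lesssim\delta^{-4}\kappa^{1/2}(NL)^{1/4}$.

In both cases $n\lesssim\gamma^{-8}\ell^{17}\Ne$, and the detected alternatives have prior probability at least $0.96$.

\textbf{The checks among $N$ units.}
Consider the checks contained in the $2N$ observed points. Their positions and keys are independent of $(\eps,\xi,z)$ and of $\D$. Regard each check as a hyperedge on the units which it meets. The following bounds are first-moment counts.
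\begin{itemize}
\item The expected number of checks which meet fewer than $k$ units is $O(c_0)$.
\item The expected number of cycles of $j\ge2$ checks is at most $(2^kc_0)^j$.
\item The expected number of trees of $j$ checks through a given unit is at most $(Cc_0)^j$.
\end{itemize}
So, with probability $1-O(c_0)$, the checks form a $k$-uniform forest whose components have at most $\kappa$ units.

For $k=2$ we need one more property. Call a component \emph{marked} if it contains a pair of $\D$. Two given units are connected with probability at most $\sum_{j\ge1}N^{j-1}(4c_0/N)^j\le8c_0/N$. So, with probability $1-O(c_0)$, there are at most $L/N$ marked components. Given this, some marked component repeats a key with probability at most $\kappa^2L/(NK)\le c_0$. The marked components contain at most $K$ checks, so some key occurs $\kappa$ times among them with probability at most $K/\kappa!\le c_0$.

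Take $c_0$ small enough that all these exceptions, together with repeated individuals, have probability at most $0.02$. From now on, fix $W$ and $\D$ outside the exceptions, and fix the randomness of the aggregated test. Its kernels, weights and thresholds are then fixed.

\textbf{The law of the labels.}
Given $W$, the pair $(\eps,\xi)$ has density proportional to $\prod_e(1+\delta z_e)$ with respect to its prior law. Here $z_e=\pm b_e\xi_{a_e}\prod_{i\in e}\eps_i$, with a known sign. Order the units by breadth-first search of the forest. Distinct checks then have distinct last units, which we call their \emph{pivots}.

The law of $(\eps,\xi)$ can therefore be generated sequentially. First draw $\xi$ from its prior. Then draw each non-pivot label fairly, and draw the pivot of $e$ so that $z_e$ has conditional mean $\delta$. Given all the $z_e$, the vector $\xi$ still has its prior law, and $\eps$ is uniform on the solutions of the parity equations.

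We couple $\eps$ with a uniform vector. For each check with $z_e=1$, flip its pivot independently with probability $\delta/(1+\delta)$. Call the result $\eps'$. Given $\xi$ and all earlier labels and flips, each $\eps'_i$ is fair. So $\eps'$ is uniform.

\textbf{Moment comparison.}
Condition on $z$. Two properties hold.
\begin{itemize}
\item[(a)] Labels taken from distinct components are independent fair signs.
\item[(b)] The pairs of $\D$ lying within components can be divided into $O(\kappa^4)$ matchings, in each of which the products $\eps_i\eps_j$ are independent fair signs.
\end{itemize}
For $k=3$, the components are independent. A tree of $j\ge1$ checks has $2j+1$ units and total degree $3j$, so at least three of its units have degree one. No product of checks therefore involves only one or two labels, and the labels are pairwise independent and fair. This gives (a). It gives (b) when each matching takes at most one pair from each component.

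For $k=2$, each component has a free global sign, which gives (a). Within a marked component, $\eps_i\eps_j$ is, up to a known sign, a nonempty product of distinct $\xi_a$. Each marked component shares keys with at most $\kappa^2$ others. So the marked components fall into $\kappa^2+1$ classes, within which their keys are disjoint. Taking at most one pair from each component of a class gives (b).

Let $B$ be symmetric and supported on $\D$, let $\Theta$ be diagonal with entries in $[-1,1]$, and let $u\ge2$. We claim that, given $z$,
\begin{equation}\label{eq:dom}
\|\eps^\top B\eps\|_u\lesssim\kappa^4\|B\|_{(u)},\qquad\big\||B\Theta\eps|\big\|_u\lesssim\kappa\|B\|_{(u)} .
\end{equation}
Colour the units with $\kappa$ colours, distinct within each component. The part of $\eps^\top B\eps$ between components is four times the average, over random splits of the components into two groups, of the bilinear form from the first group to the second. Divide this form into $\kappa^2$ pieces by colours. By (a) and (F2), each piece has $L^u$ norm $\lesssim\|B\|_{(u)}$.

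For the part within components, use (b). The sum over one matching has the same law as under uniform labels. Under uniform labels, it is the conditional expectation of the whole form given the products on that matching. So its $L^u$ norm is at most $\|B\|_{(u)}$. This proves the first bound.

For the second bound, split $\eps$ by colours. Then use (a), the inequality $|y|\le\|\langle\eps'',y\rangle\|_u$ for fixed $y$, and (F2).

\textbf{Conclusion.}
Write $\overline U_\lambda(x)=x^\top Bx$, so that $\sigma_\lambda=\|B\|_{(u_\lambda)}$. Given $(\eps,z)$, the coordinates of $\eps'$ are independent with variances at most $4\delta$. Their mean is $\Theta\eps$, where $\Theta$ is diagonal, depends only on $z$, and has entries in $[1-2\delta,1]$. Hence
\begin{align*}
E_\lambda&\coloneqq\E\big[(\overline U_\lambda(\eps')-\overline U_\lambda(\eps))^2\,\big|\,\eps,z\big]^{1/2}\\
&\lesssim\big|\eps^\top(\Theta B\Theta-B)\eps\big|+\sqrt\delta\,|B\Theta\eps|+\delta\|B\|_F .
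\end{align*}
Since $\Theta B\Theta-B=(\Theta-I)B\Theta+B(\Theta-I)$, (F2) gives $\|\Theta B\Theta-B\|_{(u_\lambda)}\lesssim\delta\sigma_\lambda$. Also $\|B\|_F\le\sigma_\lambda$. By \eqref{eq:dom}, for $c_1$ small enough,
\[
\|E_\lambda\|_{u_\lambda}\le C\big(\delta\kappa^4+\sqrt\delta\,\kappa\big)\sigma_\lambda\le\frac{\gamma\sigma_\lambda}{2e}.
\]
By Markov's inequality, $E_\lambda\le\gamma\sigma_\lambda/2$ for all $\lambda$, except with probability $\sum_\lambda e^{-u_\lambda}\le\alpha$.

Suppose that this holds and that $\overline U_\lambda(\eps)>t_\lambda+\gamma\sigma_\lambda$ for some $\lambda$. By Chebyshev's inequality, $\overline U_\lambda(\eps')>t_\lambda$ with conditional probability at least $3/4$. As $\eps'$ is uniform, \eqref{eq:level} gives
\[
\tfrac34\big(\PP(\text{rejection with margin }\gamma)-\alpha\big)\le\alpha .
\]
The prior average of the probability of rejection with margin $\gamma$ is therefore at most $7\alpha/3+0.02$. The detected alternatives have prior probability at least $0.96$. For one of them, this probability is at most $(7\alpha/3+0.02)/0.96\le3\alpha+1/20$, which concludes the proof.

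\end{document}
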